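# Backward stable algorithms for the pseudospectral radius, the numerical radius and the H∞ norm without structure-preserving eigenvalue solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level-set algorithms for robust stability measures must decide which eigenvalues of a structured pencil lie on the unit circle, and their rounding error analyses assume a solver that preserves the structure. We show that such a solver is unnecessary. Suppose that the available eigenvalue solvers have a known, sufficiently small normwise backward error $\eta$, of arbitrary structure. For a normalized pencil of order $m$, we locate the level sets to within $40\eta$ in the level, using one generalized eigenvalue problem and $O(m)$ Hermitian ones. A variant needs only one Hermitian problem and achieves $40m^2\eta$. No regularity or conditioning assumption is made, and singular pencils are allowed. This yields backward stable algorithms for the pseudospectral radius and the numerical radius. For the $\mathbf H_\infty$ norm, the usual level test can lose half of the digits even with a structure-preserving solver. By combining logarithmically many scaled pencils we obtain an algorithm that returns the exact norm of a nearby system, in discrete or continuous time. The perturbations are complex and are measured normwise.

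*Keywords:* pseudospectral radius; numerical radius; $\mathbf H_\infty$ norm; level-set method; backward stability; QZ algorithm; singular pencil; Bernstein inequality.

## 1. Introduction

Consider the system

$$x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k,\qquad \Sigma=\begin{bmatrix}A&B\\C&D\end{bmatrix},$$

with $n$ states, $q\ge1$ inputs and $p\ge1$ outputs. Three standard measures of its robustness are the $\epsilon$-pseudospectral radius

$$\rho_\epsilon(A)=\max\{|z|:\sigma_{\min}(A-zI)\le\epsilon\},$$

the numerical radius

$$r(A)=\max_{|z|=1}\lambda_{\max}\big(\tfrac12(zA+\bar zA^*)\big),$$

and the norm

$$h(\Sigma)=\max_{|z|=1}\|D+C(zI-A)^{-1}B\|. \tag{1.1}$$

We set $h(\Sigma)=\infty$ if $A$ has an eigenvalue on the unit circle. When $A$ is stable, $h(\Sigma)$ is the $\mathbf H_\infty$ norm.

The standard global algorithms for these quantities descend from Byers (1988). They include those of Boyd *et al.* (1989), Boyd & Balakrishnan (1990), Bruinsma & Steinbuch (1990), He & Watson (1997), Burke *et al.* (2003) and Mengi & Overton (2005). Noferini & Poloni (2026) give a recent account of the related nearness problems. In all these algorithms, the points where a function attains a trial level are read off from the unimodular, or imaginary, eigenvalues of a structured pencil. If there are none, the level is taken to be a global bound.

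Rounding errors endanger this inference, because a general-purpose solver moves eigenvalues off the circle. Take the $1\times1$ matrix $A=t$, with $\eta\ll t\ll1$, and $\epsilon=1$. The unit circle cuts into the pseudospectrum to depth $t$, and the two crossing points are the zeros of

$$\det\begin{bmatrix}-1&t-z\\t-z^{-1}&-1\end{bmatrix}.$$

Adding $\mathrm i\eta$ to the diagonal changes their moduli to about $1\pm\eta/t$. A tolerance of $\sqrt\eta$ on the modulus therefore discards crossings whose depth is of order $\sqrt\eta$.

The accepted remedy is to preserve the structure. Structured solvers have been developed by Benner *et al.* (1998), Chu *et al.* (2007) and Kressner *et al.* (2009), among others. Their benefit in level-set codes is documented by Benner *et al.* (2012) and Benner & Mitchell (2019). Following Byers, Mengi & Overton (2005, Section 2.6) analysed their pseudospectral radius algorithm under the hypothesis that the solver's backward error has the structure of the pencil. They regarded this hypothesis as essential to the analysis and knew of no solver satisfying it. Singular pencils required further precautions.

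We remove the hypothesis. Our results hold in one working precision, for any solvers satisfying Assumption 2.1, which asks only for a known small normwise backward error $\eta$. For normalized data they are as follows.

- One unstructured eigenvalue computation gives a partition of the circle into $O(m)$ arcs that resolves every eigenvalue curve at the trial level. Here $m$ is the order of the pencil. The resulting level sets are correct to within $\delta=40\eta$ in the level, or $\delta=40m^2\eta$ for a cheaper variant (Theorem 2.5).
- The pseudospectral radius is computed with backward error at most $2\delta$, and the numerical radius with forward error at most $4\delta$ (Theorems 3.2 and 3.3).
- The norm (1.1) and its continuous-time counterpart are computed with backward error $O(\delta)$ in the system matrix $\Sigma$ (Theorems 4.5 and 4.6).

The last result is stronger than what structure preservation alone gives for the usual level test, as an example in Section 4.1 shows. We know of no earlier algorithm for the $\mathbf H_\infty$ norm with a proof of this property.

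The idea is to break the structure on purpose. We add a small imaginary multiple of the identity, which keeps all eigenvalues away from the circle. The computed eigenvalues may then be far from the true ones. However, they are the exact poles of a bounded rational matrix function, and the poles of such a function limit how fast it can vary.

Two ingredients are borrowed. The first is the Bernstein inequality for rational functions (Borwein & Erdélyi, 1996), a relative of the lemma behind the sharp Kreiss matrix theorem (Spijker, 1991). The second is the exactness of a scalar scaling for two full uncertainty blocks (Doyle, 1982; see also Petersen, 1987), which we reprove in the form needed. Counting eigenvalues through the argument of a shifted determinant is also a classical device.

Section 2 develops the new circular search. Section 3 applies it to the two radii and Section 4 to the $\mathbf H_\infty$ norm.

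**Notation.** All matrices are complex, $\|\cdot\|$ is the 2-norm and $\rho(A)$ is the spectral radius. The eigenvalues of a Hermitian matrix are ordered as $\lambda_1\le\lambda_2\le\cdots$. We write $\operatorname{Re}Y=(Y+Y^*)/2$. A variable $z$ on the unit circle is identified with its angle by $z=\mathrm e^{\mathrm i\theta}$. Constants in $O(\cdot)$ are absolute. We use the theorems of Weyl and Sylvester and eigenvalue interlacing freely, as well as Ostrowski's theorem: $\lambda_k(T^*MT)$ equals $\lambda_k(M)$ times a factor in $[\sigma_{\min}(T)^2,\|T\|^2]$ (Horn & Johnson, 1985).

## 2. Circular searches with an unstructured solver

### 2.1 *The pencils and the model of computation*

All our problems lead to Hermitian matrix functions

$$M(\theta)=\begin{bmatrix}H_1&K_0+zK_1\\K_0^*+\bar zK_1^*&H_2\end{bmatrix}. \tag{2.1}$$

Here $H_1$ and $H_2$ are Hermitian of orders $m_1$ and $m_2$, the total order is $m=m_1+m_2$, and the four coefficients have norm at most 3. We write $\lambda_k(\theta)=\lambda_k(M(\theta))$. A *circular search* is to determine where a given curve $\lambda_k$ is positive.

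For $\tau>0$ we have

$$\begin{bmatrix}I&0\\0&zI\end{bmatrix}(M(\theta)+\mathrm i\tau I)=P+zQ,\qquad P=\begin{bmatrix}H_1+\mathrm i\tau I&K_0\\K_1^*&0\end{bmatrix},\quad Q=\begin{bmatrix}0&K_1\\K_0^*&H_2+\mathrm i\tau I\end{bmatrix}. \tag{2.2}$$

The classical methods use $\tau=0$.

**ASSUMPTION 2.1** Arithmetic has unit roundoff $u$, without overflow or underflow, and elementary functions are evaluated with error $O(u)$. We know a number $\eta$ with

$$cmu\le\eta\le1/(cm^2),$$

where $c$ is a sufficiently large absolute constant, such that the following hold for data of norm at most 8.

(a) The generalized eigenvalue solver returns the exact eigenvalues, finite or infinite, of a pencil $\tilde P+z\tilde Q$ with

$$\|\tilde P-P\|+\|\tilde Q-Q\|\le\eta. \tag{2.3}$$

(b) The Hermitian solver returns each $\lambda_k(\theta)$ with error at most $\eta$.

(c) For a matrix $A$ of order at most $m$, the standard solver returns the exact eigenvalues of some $A+E$ with $\|E\|\le\eta$.

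Rounding errors made in forming the inputs to the solvers are included in $\eta$.

Whenever they converge, the QZ algorithm (Moler & Stewart, 1973) and the QR algorithms satisfy (a)–(c) with $\eta$ equal to $u$ times a low-degree polynomial in $m$. Apart from their size, the perturbations are arbitrary.

### 2.2 *What the computed eigenvalues determine*

Let $\tau>\eta$, suppose that (2.3) holds, and put

$$N(\theta)=\begin{bmatrix}I&0\\0&\bar zI\end{bmatrix}(\tilde P+z\tilde Q)=M(\theta)+\mathrm i\tau I+E(\theta),\qquad \|E(\theta)\|\le\eta.$$

Every unit vector $v$ satisfies $\operatorname{Im}v^*Nv\ge\tau-\eta$. Hence

$$\|N(\theta)^{-1}\|\le1/(\tau-\eta). \tag{2.4}$$

Thus the perturbed pencil is regular and has no unimodular eigenvalue, even if the classical pencil is singular.

Let $\mu_1,\dots,\mu_m\in\mathbb C\cup\{\infty\}$ be its eigenvalues. If $|\mu_j|<1$, set $\zeta_j=\mu_j$ and $s_j=1$. Otherwise set $\zeta_j=1/\bar\mu_j$ and $s_j=-1$. Applying $\tilde P+z\tilde Q$ to an eigenvector, at a point $z$ of the circle nearest to $\zeta_j$, and using (2.4) gives

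$$1-|\zeta_j|\ge(\tau-\eta)/\max(\|\tilde P\|,\|\tilde Q\|). \tag{2.5}$$

From these numbers we build two scalar functions,

$$\Psi(\theta)=2m\theta+2\sum_j\arg(1-\zeta_j\bar z),\qquad \Phi(\theta)=\sum_js_j\arg(1-\zeta_j\bar z),$$

with principal arguments. Let $\pi_j(\theta)=(1-|\zeta_j|^2)/|z-\zeta_j|^2$ be the Poisson kernel. The derivative of $\arg(1-\zeta_j\bar z)$ is $(\pi_j-1)/2$, so

$$\Psi'=\sum_j(\pi_j+1),\qquad |\Phi'|\le\Psi'/2,\qquad \Psi(2\pi)-\Psi(0)=4\pi m. \tag{2.6}$$

**THEOREM 2.2 (Borwein & Erdélyi, 1996)** Let $f(z)=w(z)/\prod_{j=1}^m(z-\mu_j)$, where $w$ is a polynomial of degree at most $m$ and no $\mu_j$ is unimodular. Then, on the unit circle,

$$|f'(z)|\le\max\Big\{\sum_{|\mu_j|<1}\pi_j(\theta),\ \sum_{|\mu_j|>1}\pi_j(\theta)\Big\}\,\max_{|\xi|=1}|f(\xi)|.$$

An infinite $\mu_j$, whose factor is omitted from the denominator, is covered by dividing $f$ by $1-z/R$ and letting $R\to\infty$. We use only the consequence $|f'|\le\Psi'\max|f|$.

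We measure the exact eigenvalue curves by the angles

$$\chi_k(\theta)=\arg(\lambda_k(\theta)+\mathrm i\tau)\in(0,\pi).$$

The function $\cos\chi_k=\lambda_k/(\lambda_k^2+\tau^2)^{1/2}$ is a smoothed sign of $\lambda_k$. The next theorem says that the computed eigenvalues control it, however inaccurate they are.

**THEOREM 2.3 (RESOLUTION OF THE EIGENVALUE CURVES)** Let $\tau>\eta$ and suppose that (2.3) holds. Then, for all $k$, $\theta$ and $\theta'$,

$$|\cos\chi_k(\theta)-\cos\chi_k(\theta')|\le\frac{\tau+\eta}{\tau-\eta}\,|\Psi(\theta)-\Psi(\theta')|+2\arcsin\frac\eta\tau, \tag{2.7}$$

$$\Big|\sum_{l=1}^m\big(\chi_l(\theta)-\chi_l(0)\big)-\big(\Phi(\theta)-\Phi(0)\big)\Big|\le2m\arcsin\frac\eta\tau. \tag{2.8}$$

*Proof.* Write $N=X+\mathrm iW$ with $X$ and $W$ Hermitian. Then $(\tau-\eta)I\preceq W\preceq(\tau+\eta)I$. Let $\kappa_1(\theta)\le\dots\le\kappa_m(\theta)$ be the eigenvalues of the definite problem $Xv=\kappa Wv$, and let $\varphi_k=\arg(\kappa_k+\mathrm i)\in(0,\pi)$.

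We first compare $\varphi_k$ with $\chi_k$. By Sylvester's theorem, $\lambda_k(X-\kappa_kW)=0$. Also

$$X-\kappa W=M-\kappa\tau I+\operatorname{Re}\big((1+\mathrm i\kappa)E\big),$$

so Weyl's theorem gives $|\lambda_k-\kappa_k\tau|\le\eta(1+\kappa_k^2)^{1/2}$. The number

$$(\kappa_k+\mathrm i)(\lambda_k-\mathrm i\tau)=(\kappa_k\lambda_k+\tau)+\mathrm i(\lambda_k-\kappa_k\tau)$$

has argument $\varphi_k-\chi_k\in(-\pi,\pi)$. Its real part is at least $(1+\kappa_k^2)(\tau-\eta)>0$, and its modulus is at least $\tau(1+\kappa_k^2)^{1/2}$. Therefore

$$|\varphi_k-\chi_k|\le\arcsin(\eta/\tau). \tag{2.9}$$

Next we bound the derivative of $\cos\varphi_k$. The Hermitian matrix $W^{-1/2}XW^{-1/2}$ is real-analytic in $\theta$. By Rellich's theorem (Kato, 1976, Chapter II), $\kappa=\kappa_k$ is continuous and piecewise analytic. On each piece it has an analytic eigenvector $v$ with $v^*Wv=1$, and

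$$\kappa'=v^*(X'-\kappa W')v=\operatorname{Re}\big((1+\mathrm i\kappa)\,v^*N'v\big). \tag{2.10}$$

Fix $\theta$ in such a piece and put $y=Wv$, so that $\|y\|^2\le\tau+\eta$. We have $Nv=(\kappa+\mathrm i)y$ and $v^*N=(\kappa+\mathrm i)y^*$. Consequently

$$y^*(N^{-1})'y=-\frac{v^*N'v}{(\kappa+\mathrm i)^2}. \tag{2.11}$$

With $y$ held fixed, consider

$$f(\xi)=y^*(\tilde P+\xi\tilde Q)^{-1}\operatorname{diag}(I,\xi I)\,y.$$

On the circle this equals $y^*N^{-1}y$, so (2.4) bounds it by $(\tau+\eta)/(\tau-\eta)$. By Cramer's rule it is a polynomial of degree at most $m$ divided by $\det(\tilde P+\xi\tilde Q)$. Theorem 2.2 and (2.11) now give

$$|v^*N'v|\le(1+\kappa^2)\frac{\tau+\eta}{\tau-\eta}\Psi'.$$

Since $\cos\varphi_k=\kappa(1+\kappa^2)^{-1/2}$, it follows from (2.10) that

$$|(\cos\varphi_k)'|=\frac{|\kappa'|}{(1+\kappa^2)^{3/2}}\le\frac{\tau+\eta}{\tau-\eta}\Psi'.$$

Integrating and using (2.9) at both ends proves (2.7).

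Finally, $\det N=\det W\prod_l(\kappa_l+\mathrm i)$, so $\sum_l\varphi_l$ is a continuous periodic argument of $\det N$. If $m_{\rm in}$ of the $\mu_j$ lie inside the circle, we also have

$$\det N=\text{const}\cdot z^{m_{\rm in}-m_2}\prod_{s_j=1}(1-\zeta_j\bar z)\prod_{s_j=-1}\overline{(1-\zeta_j\bar z)}.$$

Thus $\sum_l\varphi_l$ and $(m_{\rm in}-m_2)\theta+\Phi$ differ by a constant. Periodicity forces $m_{\rm in}=m_2$, and (2.8) follows from (2.9). □

### 2.3 *The algorithm*

We cut the circle into arcs on which $\Psi$ increases only a little, and test one point of each arc. There are two variants, with parameters

$$\text{I:}\quad\tau=10\eta,\ \ \delta=40\eta;\qquad\qquad\text{II:}\quad\tau=10m\eta,\ \ \delta=40m^2\eta. \tag{2.12}$$

We take $c$ large enough that $\delta\le1/10$.

All endpoints are taken from the grid $\{2\pi l/L:0\le l\le L\}$, where $L$ is the power of two in $[2000m/\eta,\,4000m/\eta)$. They are stored as integers $l$, so set operations on arcs are exact. A hat denotes a computed quantity.

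**ALGORITHM 2.4 (CIRCULAR SEARCH)** The input is $M$ as in (2.1) and an index $k$.

1. Replace $M$ by $M-\frac\delta2I$. Compute the eigenvalues of the pencil (2.2), and from them the $\zeta_j$ and $s_j$.
2. Partition: Set $\theta_0=0$. Given $\theta_l$, if $\hat\Psi(2\pi)-\hat\Psi(\theta_l)\le0.4$, set $\theta_{l+1}=2\pi$ and go to step 3. Otherwise find by bisection adjacent grid points $\theta'<\theta''$ in $[\theta_l,2\pi]$ with
$$\hat\Psi(\theta')-\hat\Psi(\theta_l)\le0.4<\hat\Psi(\theta'')-\hat\Psi(\theta_l),$$
set $\theta_{l+1}=\theta'$, and repeat.
3. Selection: In variant I, select $[\theta_l,\theta_{l+1}]$ if $\hat\lambda_k(\theta_l)>0$. In variant II, select it if
$$\sum_{j=1}^m\arg(\hat\lambda_j(0)+\mathrm i\tau)+\hat\Phi(\theta_l)-\hat\Phi(0)<(k-\tfrac12)\pi. \tag{2.13}$$
4. Return the union $U$ of the selected arcs.

The algorithm never asks whether an eigenvalue is close to the circle, or whether a pencil is close to singular.

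### 2.4 *Accuracy of Algorithm 2.4*

**THEOREM 2.5 (ACCURACY OF THE CIRCULAR SEARCH)** Under Assumption 2.1, for every input $M$ and $k$, Algorithm 2.4 returns a union $U$ of at most $35m$ arcs such that

$$\{\theta:\lambda_k(M(\theta))\ge\delta\}\subseteq U\subseteq\{\theta:\lambda_k(M(\theta))>0\}. \tag{2.14}$$

It solves one generalized eigenvalue problem of order $m$ and performs $O(m^2\log(1/u))$ further scalar operations. In addition, variant I solves at most $35m$ Hermitian eigenvalue problems, and variant II solves one.

*Proof.* In this proof $\lambda_k$ refers to the shifted matrix of step 1. We must show that an arc is selected if it contains a point with $\lambda_k\ge\delta/2$, and is rejected if it contains a point with $\lambda_k\le-\delta/2$.

We begin with the scalar rounding errors. Since $\|\tilde P\|,\|\tilde Q\|\le9$ and $\tau\ge10\eta$, (2.5) gives $1-|\zeta_j|\ge\eta$. Hence the signs $s_j$ are determined correctly. Each number $1-\zeta_j\bar z$ has real part at least $\eta$ and is computed with absolute error $O(u)$, so its argument has error $O(u/\eta)$. The differences in step 2 and the two sides of (2.13) therefore incur total rounding error $O(mu/\eta+m^2u)$. This is at most $0.02$ when $c$ is large enough.

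By (2.6), $\Psi'\le3m/\eta$, so $\Psi$ increases by less than $0.01$ between adjacent grid points. It follows that $\Psi$ increases by at most $0.42$ on every arc, and by at least $0.37$ on every arc but the last. The number of arcs is at most $4\pi m/0.37+1\le35m$. Each endpoint costs $O(\log L)$ evaluations of $\Psi$, which gives the operation count.

In variant I we have $\delta/2=2\tau$. By (2.7), $\cos\chi_k$ varies on an arc by at most

$$\tfrac{11}9\cdot0.42+2\arcsin0.1<0.72.$$

If $\lambda_k\ge2\tau$ somewhere on the arc, then $\cos\chi_k\ge2/\sqrt5>0.89$ there. Hence $\cos\chi_k(\theta_l)>0.17$, which implies $\lambda_k(\theta_l)>0.17\tau>\eta$. So $\hat\lambda_k(\theta_l)>0$ and the arc is selected. The case $\lambda_k\le-2\tau$ is symmetric.

In variant II we have $\delta/2=2m\tau$. For any $\theta$ in the arc, the computed test (2.13) is an exact test on a number that differs from $\sum_j\chi_j(\theta)$ by less than $0.6$. This bound is the sum of four contributions:

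- the errors in the $\hat\lambda_j(0)$ contribute at most $m\eta/\tau=0.1$;
- inequality (2.8) contributes less than $0.21$;
- the variation of $\Phi$ on the arc is at most $0.21$, by (2.6);
- rounding contributes at most $0.02$.

If $\lambda_k(\theta)\ge2m\tau$, then $\chi_j(\theta)\le1/(2m)$ for $j\ge k$, so $\sum_j\chi_j(\theta)\le(k-1)\pi+\frac12$. If $\lambda_k(\theta)\le-2m\tau$, then similarly $\sum_j\chi_j(\theta)\ge k\pi-\frac12$. Since $0.5+0.6<\pi/2$, the arc is selected in the first case and rejected in the second. □

A solver with a perfectly structured backward error $\eta$ would give inclusions of the form (2.14), with $\delta$ of order $\eta$, by Weyl's theorem. Variant I therefore matches it up to an absolute constant. With the usual count of $O(m^3)$ operations per eigenvalue problem, variant II costs $O(m^3+m^2\log(1/u))$ operations.

From now on either variant may be used, and $\delta$ is the corresponding number in (2.12).

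## 3. Computation of the pseudospectral radius and the numerical radius

### 3.1 *The pseudospectral radius*

Let $\epsilon\ge0$. Scaling by a power of two, we may assume that $\|A\|+\epsilon\le1$. Put $\epsilon'=\epsilon+\eta$ and

$$M_r(\theta)=\begin{bmatrix}-\epsilon'I&A-rzI\\A^*-r\bar zI&-\epsilon'I\end{bmatrix}.$$

This has the form (2.1) with $m=2n$, and

$$\lambda_{n+1}(M_r(\theta))=\sigma_{\min}(A-rzI)-\epsilon'.$$

**ALGORITHM 3.1**

1. Compute the eigenvalues of $A$. They are exact for some $A+E$ with $\|E\|\le\eta$. Choose $r_-\in[\rho(A+E),\rho(A+E)+\eta]$ and set $r_+=2$.
2. Let $r$ be the midpoint of $[r_-,r_+]$. Apply Algorithm 2.4 to $M_r$ with $k=n+1$. If $U$ is the whole circle, set $r_+=r$. Otherwise set $r_-=r$.
3. If $r_+-r_-\le\eta$, return $\hat\rho=r_+$. Otherwise go to step 2.

**THEOREM 3.2 (BACKWARD STABILITY FOR THE PSEUDOSPECTRAL RADIUS)** Let $\epsilon\ge0$ and $\|A\|+\epsilon\le1$. Under Assumption 2.1, Algorithm 3.1 stops after $\log_2(1/\eta)+O(1)$ circular searches, and

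$$\rho_\epsilon(A)\le\hat\rho\le\rho_{\epsilon+2\delta}(A).$$

Moreover, $\hat\rho=\rho_\epsilon(A+\Delta A)$ for some $\Delta A$ with $\|\Delta A\|\le2\delta$.

*Proof.* Recall that $\rho_\epsilon(A)$ is the largest spectral radius of a matrix within $\epsilon$ of $A$. Adding a suitable multiple of $I$ to a maximizer shows that $\rho_{\epsilon+\beta}(A)\ge\rho_\epsilon(A)+\beta$ for $\beta\ge0$.

We claim that

$$\rho_\epsilon(A)\le r_+,\qquad r_-\le\rho_{\epsilon'+\delta}(A)$$

throughout. Initially this holds because $\rho_\epsilon(A)\le1$ and $r_-\le\rho_\eta(A)+\eta\le\rho_{2\eta}(A)$.

If $U$ omits a point, then (2.14) gives $\sigma_{\min}(A-rzI)<\epsilon'+\delta$ at that point. Hence $r\le\rho_{\epsilon'+\delta}(A)$.

If $U$ is the whole circle, then no matrix within $\epsilon'$ of $A$ has an eigenvalue of modulus $r$. These matrices form a connected set containing $A+E$, and $\rho(A+E)<r$. By continuity of the eigenvalues, all of them have spectral radius less than $r$. Hence $\rho_\epsilon(A)<r$, and the claim is proved.

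At termination,

$$\hat\rho\le\rho_{\epsilon'+\delta}(A)+\eta\le\rho_{\epsilon+2\delta}(A).$$

Finally, $\rho_\epsilon$ is continuous, and its maximum over the ball of radius $2\delta$ about $A$ is $\rho_{\epsilon+2\delta}(A)$ (Mengi & Overton, 2005, Theorems 2.1 and 2.2). It therefore takes the value $\hat\rho$ on that ball. □

No condition is placed on multiplicities, and the boundary of the pseudospectrum may contain circles.

Bisection makes the proof short, but the search can also safeguard a faster iteration. Suppose that $\epsilon\ge2\delta+\eta$ and that the criss-cross method has produced a radius $r>\rho(A+E)$. Perform one search on $M_r$ with $\epsilon'$ replaced by $\epsilon-2\delta$. Either it proves that $\rho_{\epsilon-2\delta}(A)<r$, or it supplies angles at which $\sigma_{\min}(A-rzI)<\epsilon-\delta$, from which the iteration can continue.

### 3.2 *The numerical radius*

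Let $\|A\|\le1$ and $0\le\gamma\le2$, and put

$$M_\gamma(\theta)=\begin{bmatrix}0&I&I\\I&0&zA/2\\I&\bar zA^*/2&\gamma I\end{bmatrix}.$$

This has the form (2.1) with $m_1=2n$ and $m_2=n$. We bisect on $\gamma\in[0,2]$, applying Algorithm 2.4 with $k=n+1$. The upper endpoint is lowered when $U$ is the whole circle, and the lower endpoint is raised otherwise. When the interval has length at most $\delta$, we return its upper endpoint $\hat r$.

**THEOREM 3.3 (ACCURACY FOR THE NUMERICAL RADIUS)** Let $\|A\|\le1$. Under Assumption 2.1, this procedure uses $\log_2(1/\delta)+O(1)$ circular searches, and

$$r(A)\le\hat r\le r(A)+4\delta.$$

*Proof.* Let $H_1$ be the leading $2n\times2n$ block of $M_\gamma$, and let $K$ be the block to its right. Then $H_1^2=I$, $\|K\|\le\sqrt5/2$ and

$$M_\gamma=T^*\operatorname{diag}\big(H_1,\ \gamma I-\operatorname{Re}(zA)\big)T,\qquad T=\begin{bmatrix}I&H_1K\\0&I\end{bmatrix},\qquad\|T^{-1}\|^2<3.$$

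The matrix $H_1$ has $n$ eigenvalues $-1$ and $n$ eigenvalues $1$. Put $f(\theta)=\lambda_{\max}(\operatorname{Re}(zA))$. By Ostrowski's theorem, $\lambda_{n+1}(M_\gamma)>0$ if and only if $\gamma>f(\theta)$, and in that case

$$\lambda_{n+1}(M_\gamma)\ge\tfrac13\min(1,\gamma-f(\theta)).$$

By (2.14), we have $\gamma>r(A)$ if $U$ is the whole circle, and $\gamma<r(A)+3\delta$ otherwise. The conclusion follows. □

## 4. Computation of the H∞ norm

For a block matrix with $F$ of order $n$, define the *gain*

$$S=\begin{bmatrix}F&B\\C&D\end{bmatrix},\qquad g(S)=\|D-CF^{-1}B\|,$$

with $g(S)=\infty$ if $F$ is singular. Then $h(\Sigma)$ is the maximum of $g(\Sigma-z\operatorname{diag}(I_n,0))$ over the unit circle.

For $a,b>0$ put

$$M_{a,b}(S)=\begin{bmatrix}a\Pi_p&S\\S^*&b\Pi_q\end{bmatrix},\qquad\Pi_p=\operatorname{diag}(0_n,I_p),\quad\Pi_q=\operatorname{diag}(0_n,I_q).$$

This matrix has order $m=2n+p+q$, and

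$$\lambda_{n+1}(M_{a,b}(S))>0\iff g(S)<\sqrt{ab}. \tag{4.1}$$

To see this, consider the principal submatrix $\begin{bmatrix}0&F\\F^*&0\end{bmatrix}$. If $F$ is singular, it has at least $n+1$ nonpositive eigenvalues, and so does $M_{a,b}(S)$. Otherwise it has exactly $n$ negative eigenvalues, and its Schur complement is $\begin{bmatrix}aI&G\\G^*&bI\end{bmatrix}$ with $G=D-CF^{-1}B$.

The usual test at level $\gamma$ takes $a=b=\gamma$.

### 4.1 *Structure preservation is not enough*

For small $\xi>0$, let

$$A=\begin{bmatrix}1-\xi&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=\begin{bmatrix}2\xi&1\end{bmatrix},\qquad D=0.$$

The matrices $A$, $B$ and $C$ all have norm close to one. The transfer function is $2\xi/(z-1+\xi)$, so $h(\Sigma)=2$. At $z=1$, with $F=A-zI$, we have

$$\|F^{-1}\|=\|F^{-1}B\|=1/\xi,\qquad \|CF^{-1}\|=\sqrt5.$$

Hence every system within $o(\xi)$ of $\Sigma$ has gain $2+o(1)$ at that point.

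Now test the level $\gamma=1$. Add $4\xi^2$ to the first diagonal entry of the block $\Pi_q$ in $M_{1,1}$. This perturbation preserves the Hermitian structure exactly. Eliminating the input and output variables leaves

$$\begin{bmatrix}-BB^*&F\\F^*&-Y\end{bmatrix},\qquad Y=C^*C-4\xi^2e_1e_1^*.$$

The determinant has modulus $|\det F|^2\,|1-(F^{-1}B)^*Y(F^{-1}B)|$. This equals $|\det F|^2$, because $F^{-1}B$ is a multiple of $e_1$ and $Y_{11}=0$. The perturbed pencil therefore has no unimodular eigenvalue.

A structure-preserving solver with backward error $\eta=4\xi^2$ may thus report that the level 1 is never attained. Yet reducing the norm to 1 requires a change in $\Sigma$ of order $\sqrt\eta$.

### 4.2 *The distance to a given gain*

The cure is to vary the ratio $a/b$. The next result is the two-block scaling theorem of robust control (Doyle, 1982), restated in terms of inertia.

**THEOREM 4.1** Let $\gamma,\beta>0$. Then $g(S+\Delta)<\gamma$ for all $\|\Delta\|\le\beta$ if and only if there are $a,b>0$ with

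$$ab=\gamma^2,\qquad\lambda_{n+1}(M_{a,b}(S))>\beta.$$

Any such $a$ and $b$ exceed $\beta$.

*Proof.* Sufficiency follows from (4.1) and Weyl's theorem. Interlacing with the two diagonal blocks gives $\lambda_{n+1}(M_{a,b})\le\min(a,b)$, which proves the last assertion.

For necessity, let $x=(x_1,x_2)\in\mathbb C^n\times\mathbb C^q$ and $v\in\mathbb C^p$. Write $Jv=(0,v)\in\mathbb C^{n+p}$, and consider the Hermitian forms

$$f_1=\|v\|^2-\gamma^2\|x_2\|^2,\qquad f_2=\beta^2\|x\|^2-\|Jv-Sx\|^2.$$

Suppose that both are nonnegative at a nonzero pair $(x,v)$. Then $x\ne0$, and $\Delta=(Jv-Sx)x^*/\|x\|^2$ satisfies $\|\Delta\|\le\beta$ and $(S+\Delta)x=Jv$. Either the leading block of $S+\Delta$ is singular, or $x_2\neq0$ and the Schur complement of that block maps $x_2$ to $v$. In both cases $g(S+\Delta)\ge\gamma$, contrary to the hypothesis.

The image of the unit sphere under $(f_1,f_2)$ is thus disjoint from the closed nonnegative quadrant. It is compact, and it is convex by the Toeplitz–Hausdorff theorem (Horn & Johnson, 1991). Strict separation gives a negative definite combination of $f_1$ and $f_2$ with nonnegative coefficients. After a small change, both coefficients are positive. So $f_1+tf_2$ is negative definite for some $t>0$.

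Introduce $y=(y_1,y_2)\in\mathbb C^n\times\mathbb C^p$ and the form

$$2\operatorname{Re}y^*(Sx-Jv)-\|y\|^2/t-\|v\|^2+\gamma^2\|x_2\|^2-t\beta^2\|x\|^2.$$

Maximizing it over $y$ gives $-(f_1+tf_2)$, so it has $n+p+q$ positive eigenvalues. Maximizing over $v$ instead eliminates a negative definite block and leaves that number unchanged. The resulting form is

$$2\operatorname{Re}y^*Sx+\|y_2\|^2-\|y\|^2/t+\gamma^2\|x_2\|^2-t\beta^2\|x\|^2.$$

Substituting $(t\beta)^{1/2}y$ for $y$ and $(t\beta)^{-1/2}x$ for $x$ turns this into the form of $M_{a,b}(S)-\beta I$, with $a=t\beta$ and $b=\gamma^2/a$. This matrix therefore has $m-n$ positive eigenvalues, as required. □

The right ratio $a/b$ depends on the frequency, and $a$ or $b$ may be very large. Both difficulties can be overcome. Define

$$\Lambda=\operatorname{diag}\big(I_n,\ \min(1,a^{-1/2})I_p,\ I_n,\ \min(1,b^{-1/2})I_q\big),\qquad\mathcal M_{a,b}(S)=\Lambda M_{a,b}(S)\Lambda.$$

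The diagonal blocks of $\mathcal M_{a,b}$ have norm at most one, and its off-diagonal block is $S$ with some rows and columns scaled down. Let

$$\mathcal A(\gamma)=\{4^j:j\in\mathbb Z,\ \delta<4^j<\gamma^2/\delta\}.$$

**LEMMA 4.2 (FINITELY MANY BOUNDED PENCILS SUFFICE)** Suppose that $g(S+\Delta)<(1-\delta)\gamma$ for all $\|\Delta\|\le2\delta$. Then $\lambda_{n+1}(\mathcal M_{a,\gamma^2/a}(S))>\delta$ for some $a\in\mathcal A(\gamma)$.

*Proof.* Theorem 4.1 provides $a_0,b_0>2\delta$ with $a_0b_0=(1-\delta)^2\gamma^2$ and $\lambda_{n+1}(M_{a_0,b_0})>2\delta$. Choose a power of four, $a$, such that $t=(1-\delta)a/a_0$ lies in $[\frac12,2]$, and let $b=\gamma^2/a$. Then $(1-\delta)b=b_0/t$. In particular $a,b>\delta$, so $a\in\mathcal A(\gamma)$.

Congruence by $\operatorname{diag}(t^{1/2}I,t^{-1/2}I)$ carries $M_{a_0,b_0}$ to $M_{(1-\delta)a,(1-\delta)b}$. By Ostrowski's theorem, $\lambda_{n+1}$ of the latter matrix exceeds $\delta$.

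Since $\Lambda^{-2}\preceq I+\operatorname{diag}(a\Pi_p,b\Pi_q)$, we have

$$\Lambda^{-1}(\mathcal M_{a,b}-\delta I)\Lambda^{-1}=M_{a,b}-\delta\Lambda^{-2}\succeq M_{(1-\delta)a,(1-\delta)b}-\delta I.$$

The right side has at least $m-n$ positive eigenvalues. Hence so does $\mathcal M_{a,b}-\delta I$. □

### 4.3 *The algorithm*

Let $S(z)=S_0+zS_1$ with $\|S_0\|,\|S_1\|\le2$. Then every $\mathcal M_{a,b}(S(z))$ has the form (2.1).

To *test a level* $\gamma$, apply Algorithm 2.4 with $k=n+1$ to $\mathcal M_{a,\gamma^2/a}(S(z))$ for each $a\in\mathcal A(\gamma)$. Accept $\gamma$ if the returned sets together cover the circle, and reject it otherwise. Different pencils may thus certify different frequencies. This is why we need the whole set $U$ in Theorem 2.5.

By (2.14), (4.1) and Lemma 4.2, the test has two properties.

- **(A)** If $\gamma$ is accepted, then $g(S(z))<\gamma$ on the whole circle.
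- **(R)** If $\gamma$ is rejected, then $g(S(z)+\Delta)\ge(1-\delta)\gamma$ for some $|z|=1$ and some $\|\Delta\|\le2\delta$.

The level $\gamma=\delta$ is always rejected, since $\mathcal A(\delta)$ is empty.

**ALGORITHM 4.3**

1. Test the level $1/\delta$. If it is rejected, return $\infty$. Otherwise set $\gamma_-=\delta$ and $\gamma_+=1/\delta$.
2. Test the midpoint $\gamma$ of $[\gamma_-,\gamma_+]$. Set $\gamma_+=\gamma$ if it is accepted, and $\gamma_-=\gamma$ otherwise.
3. If $\gamma_+\le(1+\delta)\gamma_-$, return $\gamma_+$. Otherwise go to step 2.

There are at most $3\log_2(1/\delta)+O(1)$ tests, and each uses at most $2\log_2(1/\delta)+1$ circular searches.

### 4.4 *Accuracy of Algorithm 4.3*

The function $h$ can jump where an eigenvalue of $A$ reaches the circle, so the passage from bounds to an exact value needs a short argument.

**LEMMA 4.4** Let $h(\Sigma)<\gamma<\infty$. Suppose that an open ball centred at $\Sigma$ contains a system $\Sigma'$ with $h(\Sigma')\ge\gamma$. Then it contains a system $\Sigma''$ with $h(\Sigma'')=\gamma$, whose state matrix has as many eigenvalues inside the circle as $A$.

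*Proof.* The function $h$ is continuous wherever the state matrix has no eigenvalue on the circle. If this is so along the whole segment from $\Sigma$ to $\Sigma'$, apply the intermediate value theorem.

Otherwise, let $\Sigma_1$ be the first point of the segment whose state matrix has an eigenvalue $z_0$ on the circle. An arbitrarily small change in its blocks $B$ and $C$ makes $z_0$ a pole of its transfer function, and we keep the modified $\Sigma_1$ in the ball. Along the segment from $\Sigma$ to the modified $\Sigma_1$, the state matrix has no unimodular eigenvalue before the endpoint. The transfer functions converge pointwise, away from finitely many points, to one that is unbounded on the circle. Hence $h$ tends to infinity along this segment, and the intermediate value theorem applies again. □

**THEOREM 4.5 (BACKWARD STABILITY FOR THE H∞ NORM)** Let $\nu\ge\max(1,\|\Sigma\|)$ be a power of two. Apply Algorithm 4.3 to

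$$S(z)=\big(\Sigma-z\operatorname{diag}(I_n,0)\big)/\nu,$$

and let $\hat h$ be $\nu$ times its output. Under Assumption 2.1, the computation uses $O(\log^2(1/\delta))$ circular searches, $\hat h\ge h(\Sigma)$, and

$$\hat h=h(\Sigma+\Delta\Sigma)\quad\text{for some complex }\Delta\Sigma\text{ with }\|\Delta\Sigma\|\le5\delta\nu.$$

If $A$ is stable and $\hat h$ is finite, the perturbed system can be taken to be stable.

*Proof.* Suppose first that the output $\gamma_+$ is finite. Since the gain is homogeneous, (A) gives $h(\Sigma)<\nu\gamma_+=\hat h$.

By (R) at $\gamma_-$, there is a system within $2\delta\nu$ of $\Sigma$ whose norm $h$ is at least

$$\nu(1-\delta)\gamma_-\ge\frac{1-\delta}{1+\delta}\,\hat h.$$

Multiply its output blocks $C$ and $D$ by $(1+\delta)/(1-\delta)$. The resulting system $\Sigma'$ has $h(\Sigma')\ge\hat h$. As $\delta\le1/10$, it also satisfies

$$\|\Sigma'-\Sigma\|\le\Big(2\delta+\frac{2\delta}{1-\delta}(1+2\delta)\Big)\nu<5\delta\nu.$$

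Lemma 4.4 completes this case.

Now suppose that the output is $\infty$. By (R), $g(S(z)+\Delta)\ge(1-\delta)/\delta$ for some $z$ and some $\|\Delta\|\le2\delta$. Let $\tilde F$ be the leading block of $S(z)+\Delta$. The other three blocks have norm at most $1+2\delta$. Hence either $\tilde F$ is singular or

$$(1+2\delta)+(1+2\delta)^2\|\tilde F^{-1}\|\ge(1-\delta)/\delta.$$

In both cases $\sigma_{\min}(\tilde F)<2\delta$, and so $\sigma_{\min}(A-zI)<4\delta\nu$. A change in $A$ of this size puts an eigenvalue on the circle and makes $h$ infinite. □

### 4.5 *Continuous-time systems*

Define

$$h_c(\Sigma)=\sup_{\omega\in\mathbb R}\|D+C(\mathrm i\omega I-A)^{-1}B\|,$$

with $h_c(\Sigma)=\infty$ if $A$ has an imaginary eigenvalue. This function is positively homogeneous in $\Sigma$, so we may assume that $\|\Sigma\|\le1$. Let

$$S(z)=\begin{bmatrix}\frac{1+z}2A+\frac{1-z}2I&\frac{1+z}2B\\C&D\end{bmatrix}. \tag{4.2}$$

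Its two coefficients have norm at most 2. With $\omega=\tan(\theta/2)$, its first block row is $\frac{1+z}2\,[\,A-\mathrm i\omega I\ \ B\,]$, and $|1+z|/2=(1+\omega^2)^{-1/2}$. Thus $g(S(z))$ is the gain of the system at frequency $\omega$, and $g(S(-1))=\|D\|$.

**THEOREM 4.6** Let $\|\Sigma\|\le1$, and let $\hat h$ be the output of Algorithm 4.3 for the pencil (4.2). Under Assumption 2.1, $\hat h\ge h_c(\Sigma)$ and

$$\hat h=h_c(\Sigma+\Delta\Sigma)\quad\text{for some complex }\Delta\Sigma\text{ with }\|\Delta\Sigma\|=O(\delta).$$

If $A$ has all its eigenvalues in the open left half-plane and $\hat h$ is finite, the perturbed state matrix can be taken to have the same property.

*Proof.* Property (A) shows that an accepted level exceeds $h_c(\Sigma)$. We show that a rejected level $\gamma$ yields a system within $O(\delta)$ of $\Sigma$ with $h_c\ge(1-\delta)\gamma$. Take $z$ and $\Delta$ from (R).

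If $|\omega|\le3$, divide the first block row of $S(z)+\Delta$ by $(1+z)/2$. The gain does not change, and $\Delta$ becomes a perturbation of $\Sigma$ of norm at most $2\sqrt{10}\,\delta$.

If $3<|\omega|\le\infty$, the smallest singular value of the leading block of $S(z)$ is at least

$$\frac{|\omega|-1}{(1+\omega^2)^{1/2}}\ge\frac2{\sqrt{10}}.$$

Therefore $g(S(z)+\Delta)=g(S(z))+O(\delta)$. A rank-one change in $D$ of norm $O(\delta)$, aligned with the leading singular vectors of the transfer function at $\omega$, raises the gain to at least $(1-\delta)\gamma$.

Lemma 4.4 holds for the imaginary axis with the same proof. The argument for Theorem 4.5 now applies, with $O(\delta)$ in place of $2\delta$. □

## 5. Concluding remarks

The guarantees depend on an upper bound $\eta$ for the solvers' backward error, but on no condition number of the problem. They concern normwise complex perturbations, so they do not assert that real or sparse data have a real or sparse backward error. The algorithms do not produce a structured Schur form, and the results show that none is needed for these problems.

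We have proved only the convergence rate of bisection, have not optimized the constants, and report no numerical experiments. In practice the natural use is to run an existing quadratically convergent iteration and then apply the tests of this paper to its result. Such a check takes one circular search for either radius and $O(\log(1/\delta))$ independent searches for the $\mathbf H_\infty$ norm.
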